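# Sharp Limits on Kernel Asymmetry for Termination of SMO Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential minimal optimization (SMO) algorithm with tolerance $\tau$ is known to stop, whichever violating pairs it selects, if the kernel matrix $K$ satisfies Mercer's condition. We determine how much of the symmetry of $K$ this theorem needs. For $l$ samples and box bound $C$, the algorithm always stops if $\tau>(l-1)C\max|K_{ij}-K_{ji}|$, or if $\tau>\frac2\pi(\ln l+2)C\|K-K^T\|_2$. The factor $l-1$ cannot be lowered below $l-2$ when $l$ is a multiple of four, and $\ln l+2$ cannot be lowered below $\ln l-2$. The counterexamples exist for every $\tau<1$, have positive definite symmetric part, and cycle under maximal violating pair selection. For independent zero-mean asymmetries of size at most $\delta$ and $\tau<1$, the critical tolerance is of order $\delta C\sqrt l$.

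**Index Terms**—Support vector machines (SVMs), sequential minimal optimization (SMO) algorithm, nonsymmetric kernel, termination, cycling

## I. INTRODUCTION

A support vector machine (SVM) [1] is trained by solving a quadratic programming (QP) problem with one variable per sample. The standard tool is sequential minimal optimization (SMO) algorithm [2], [3]. It repeatedly updates two variables that violate the optimality condition by more than a tolerance $\tau$.

Keerthi and Gilbert [4] stated that this process is finite for every choice of the pairs, and Takahashi and Nishi [5] closed a gap in the proof. Both papers assume that the kernel matrix $K$ is symmetric and positive semi-definite. Semi-definiteness has been removed for the usual selection rules [6], [7], and convergence rates are available [8]. To our knowledge, however, all termination results for SMO algorithm assume symmetry. Symmetry is lost when a directed similarity serves as the kernel [9], or when $K_{ij}$ and $K_{ji}$ are estimated or rounded separately. The update formula still makes sense in these cases, but it need not decrease any objective function.

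This paper finds the amount of asymmetry at which the theorem of [5] breaks down. Table I summarizes the results. Here $l_0$ is the size of the smaller class, and $\kappa$ is the largest even integer not exceeding $l_0$.

**TABLE I.** Critical tolerances. The last column assumes $\tau<1$.

| Asymmetry | Every execution stops if | A nonterminating example exists if |
|---|---|---|
| $\max\lvert K_{ij}-K_{ji}\rvert\le\delta$ | $\tau>\min\{2l_0,l-1\}\,\delta C$ | $\tau<(2\kappa-2)\,\delta C$ |
| $\lVert K-K^T\rVert_2\le\Delta$ | $\tau>\frac2\pi(\ln l+2)\,\Delta C$ | $\tau<\frac2\pi(\ln l-2)\,\Delta C$ |
| independent, zero-mean, at most $\delta$ | $\tau>35\,\delta C\sqrt l$ | $\tau\le c\,\delta C\sqrt l$ |

In the first two rows, the examples cycle under both the maximal violating pair rule and the second order rule [10]. In the last row, $c>0$ is an absolute constant, the statements hold with probability tending to one as $l\to\infty$, and the example defeats every selection rule.

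Related phenomena are known in other models. Nearly symmetric neural networks can oscillate [11]. Better-response dynamics in near-potential games reach approximate equilibria [12], and our entrywise sufficient condition rests on the same idea. A square-root scale governs the existence of pure approximate equilibria in Lipschitz games [13]. A logarithmic loss caused by matrices of Hilbert type occurs in the convergence rate of successive overrelaxation [14].

We begin by stating the algorithm for an arbitrary matrix. We then reduce termination to an isoperimetric inequality for the path of the iterates, and prove three such inequalities. The matching examples come last.

## II. SMO ALGORITHM WITH A NONSYMMETRIC KERNEL MATRIX

Let $y\in\{1,-1\}^l$ be a label vector with $l_+$ positive and $l_-$ negative entries, and put $l_0=\min\{l_+,l_-\}$. Let $C>0$ and $\tau>0$. For a Mercer kernel matrix $K$, the SVM dual problem is as follows.

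*Problem 1:* Minimize $\frac12\sum_{i,j}y_iy_jK_{ij}\alpha_i\alpha_j-\sum_i\alpha_i$ subject to $\sum_iy_i\alpha_i=0$ and $0\le\alpha_i\le C$.

We use the variables $z_i=\alpha_i$ if $y_i=1$, and $z_i=C-\alpha_i$ if $y_i=-1$. The feasible region becomes $\{z\in[0,C]^l:\sum_iz_i=Cl_-\}$. Let $z^0$ correspond to $\alpha=0$, so that $z_i-z_i^0=y_i\alpha_i$. The quantities used in [3]–[5] are

$$F(z)=K(z-z^0)-y,\qquad I_{up}=\{i:z_i<C\},\qquad I_{low}=\{i:z_i>0\}.\tag{1}$$

Put

$$g_{ij}=F_j-F_i,\qquad \eta_{ij}=K_{ii}+K_{jj}-K_{ij}-K_{ji}.$$

A pair $(i,j)\in I_{up}\times I_{low}$ is *$\tau$-violating* if $g_{ij}>\tau$. A feasible point without such a pair is *$\tau$-optimal*. From now on, $K$ is an arbitrary real $l\times l$ matrix.

*Algorithm 1 (SMO algorithm):*

1. Set $z=z^0$.
2. Stop if $z$ is $\tau$-optimal.
3. Select any $\tau$-violating pair $(i,j)$, and let $\bar t=\min\{C-z_i,z_j\}$. Put $t=\min\{\bar t,g_{ij}/\eta_{ij}\}$ if $\eta_{ij}>0$, and $t=\bar t$ otherwise. Replace $z$ by $z+t(e_i-e_j)$ and return to Step 2.

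Step 3 moves until $F_i=F_j$ or a bound is reached. For a Mercer kernel this solves the two-variable subproblem of Problem 1, so Algorithm 1 is then the algorithm of [5].

The *maximal violating pair rule* takes $i\in I_{up}$ minimizing $F_i$ and $j\in I_{low}$ maximizing $F_j$. The *second order rule* [10] takes the same $i$, and maximizes $g_{ij}^2/\eta_{ij}$ over those $j\in I_{low}$ with $g_{ij}>0$.

*Remark 1:* In general, the second order rule may select a pair that is not $\tau$-violating. We use it only in examples where $\eta_{ij}>0$ for all $i\ne j$ and every selected pair is $\tau$-violating.

We write $K=H+S$, where $H$ is symmetric and $S=(K-K^T)/2$. We also use Hoeffding's inequality [15]: if the $\xi_e$ are independent, have mean zero and satisfy $|\xi_e|\le s$, then

$$\Pr\Big(\sum_e c_e\xi_e>\lambda s\|c\|_2\Big)\le e^{-\lambda^2/2}\qquad(\lambda\ge0).\tag{2}$$

## III. TERMINATION OF SMO ALGORITHM

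The first lemma corresponds to the part of the termination proof that was completed in [5]. We give a short proof that assumes nothing about $K$.

*Lemma 1:* In an infinite execution of Algorithm 1, the step sizes have an infinite sum.

*Proof:* Suppose that the sum is finite. Then the iterates converge and $t\to0$. A step with $t<\bar t$ has $t>\tau/\max_{i,j}\eta_{ij}$. Hence, from some iteration on, every step has $t=\bar t<C$.

Call a variable free if it lies in $(0,C)$. At least one of $z_i,z_j$ is free before such a step, and at most one is free after it. The number of free variables is therefore nonincreasing, and eventually constant. From then on, exactly one of $z_i,z_j$ is free before each step. Either $z_i=0$ and $t=z_j$, or $z_j=C$ and $t=C-z_i$. In both cases the step exchanges the values of $z_i$ and $z_j$.

The iterates thus take finitely many values. Since they converge, they are eventually constant, which contradicts $t>0$. ■

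Join the iterates of an infinite execution by line segments, and parametrize the resulting path $z(u)$ by $\ell_1$ arc length. By Lemma 1 it is defined for all $u\ge0$. During a step, $z'=(e_i-e_j)/2$. Define

$$A(L)=\int_0^L z'(u)^TSz(u)\,du .$$

For a closed path, this integral is a linear combination of the signed areas of its coordinate projections. Replacing $Sz$ by $S(z-b)$, with a fixed vector $b$, changes $A(L)$ by $O(1)$. Throughout this section, $O(1)$ means bounded in $L$.

*Lemma 2:* Every infinite execution satisfies $\liminf_{L\to\infty}|A(L)|/L\ge\tau/4$.

*Proof:* Consider an initial portion of a step, of size $v\le t$. Its length is $2v$, and $\eta_{ij}v\le g_{ij}$. Along this portion,

$$\int F^Tdz=-g_{ij}v+\tfrac12\eta_{ij}v^2\le-\tfrac12g_{ij}v\le-\tfrac\tau4\cdot2v .$$

Hence $\int_0^LF^Tz'\,du\le-\tau L/4$. The vector field $F(z)-Sz=Hz-Kz^0-y$ is the gradient of a quadratic function, which is bounded on the feasible region. Therefore $A(L)\le-\tau L/4+O(1)$. ■

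It remains to bound the area by the length.

*Theorem 1:* Let $H$ and $y$ be arbitrary. Every execution of Algorithm 1 is finite if one of the following conditions holds.

(a) $\max_{i,j}|K_{ij}-K_{ji}|\le\delta$ and $\tau>\min\{2l_0,l-1\}\,\delta C$.

(b) $\|K-K^T\|_2\le\Delta$ and $\tau>\frac2\pi(\ln l+2)\,\Delta C$.

*Proof:* Assume that an infinite execution exists.

(a) Since $S_{ii}=0$ and $|S_{im}|\le\delta/2$,

$$|z'^TS(z-b)|\le\frac\delta2\max_i\sum_{m\ne i}|z_m-b_m| .$$

For $b=0$, $b=C\mathbf 1$ and $b=\frac C2\mathbf 1$, the sum is at most $Cl_-$, $Cl_+$ and $C(l-1)/2$, respectively. Thus $|A(L)|\le\frac14\min\{2l_0,l-1\}\,\delta CL+O(1)$, contrary to Lemma 2.

(b) We use Fourier series, as in Hurwitz's proof of the isoperimetric inequality. Close the path on $[0,L]$ by a segment traversed at unit $\ell_1$ speed. This gives a periodic Lipschitz function $f$ with values in $[0,C]^l$ and period $P\le L+lC$. Write $f(u)=\sum_\nu f_\nu e^{\mathrm i\omega_\nu u}$, where $\omega_\nu=2\pi\nu/P$. Parseval's identity gives

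$$\Big|\int_0^Pf'^TSf\,du\Big|\le\|S\|_2\,P\sum_\nu|\omega_\nu|\,\|f_\nu\|_2^2 .$$

Since $\int_0^\infty4\sin^2(\omega v/2)\,v^{-2}dv=\pi|\omega|$, it also gives

$$P\sum_\nu|\omega_\nu|\,\|f_\nu\|_2^2=\frac1\pi\int_0^\infty\!\!\int_0^P\frac{\|f(u+v)-f(u)\|_2^2}{v^2}\,du\,dv .$$

The increment $f(u+v)-f(u)$ has $\ell_\infty$ norm at most $\min\{v,C\}$ and $\ell_1$ norm at most $\min\{v,lC\}$. Its squared Euclidean norm is at most the product of these bounds, and

$$\int_0^\infty\frac{\min\{v,C\}\min\{v,lC\}}{v^2}\,dv=C(\ln l+2).$$

The closing segment contributes $O(1)$, and $\|S\|_2\le\Delta/2$. Hence

$$|A(L)|\le\frac{\Delta C}{2\pi}(\ln l+2)L+O(1),$$

contrary to Lemma 2. ■

For a random $S$, part (b) gives a sufficient tolerance of order $\delta C\sqrt l\,\ln l$. The logarithm can be removed, even when the symmetric part and the pairs are chosen with knowledge of $S$.

*Theorem 2:* Let the differences $K_{ij}-K_{ji}$, $i<j$, be independent, have mean zero and be at most $\delta$ in absolute value. With probability at least $1-e^{-3\sqrt l}$, every execution of Algorithm 1 is finite, simultaneously for all $H$, $y$, $C$ and $\tau>35\,\delta C\sqrt l$.

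*Proof:* For an integer $m\ge1$, let

$$Q_m=\{v\in\mathbb R^l:\|v\|_\infty\le1,\ \|v\|_1\le m\},\qquad B_m=\max_{v,w\in Q_m}v^TSw .$$

Let $m\le l$. The vertices of $Q_m$ have $m$ entries equal to $\pm1$ and the others zero. Their number is at most $(2el/m)^m\le e^{2\sqrt{ml}}$. For two vertices,

$$v^TSw=\sum_{i<j}S_{ij}(v_iw_j-v_jw_i),\qquad\sum_{i<j}(v_iw_j-v_jw_i)^2\le m^2 .$$

Apply (2) with $s=\delta/2$ and $\lambda=4(ml)^{1/4}$, and take a union bound over the pairs of vertices and over $m$. Except with probability at most $le^{-4\sqrt l}\le e^{-3\sqrt l}$,

$$B_m\le2\delta m^{5/4}l^{1/4}\quad(m\le l),\qquad B_m=B_l\le2\delta l^{3/2}\quad(m>l).\tag{3}$$

Assume (3), and suppose that an infinite execution exists. Put $D(a,b)=\int_a^bz'^TS(z-z(a))\,du$. Then

$$D(a,c)=D(a,b)+D(b,c)+(z(c)-z(b))^TS(z(b)-z(a)).\tag{4}$$

Let $d_m=\sup_{a\ge0}|D(a,a+mC)|/(mC)$. The integrand of $D(a,b)$ is at most $\delta(u-a)/2$ in absolute value, so $d_1\le\delta C/4$. An increment of the path over length $mC$ lies in $CQ_m$. Hence (4) gives $d_{2m}\le d_m+CB_m/(2m)$. Summing over powers of two and using (3), we obtain, for every power of two $m$,

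$$d_m\le\delta C\sqrt l\,\Big(\frac14+\frac1{1-2^{-1/4}}+2\Big)\le\frac{35}4\,\delta C\sqrt l .$$

Since $A(L)=D(0,L)+O(1)$, this contradicts Lemma 2. ■

*Remark 2:* An implementation may use $K_{ii}+K_{jj}-2K_{ij}$ in place of $\eta_{ij}$. The two differ by at most $\delta=\max|K_{ij}-K_{ji}|$. Lemma 1 is unaffected, and in Lemma 2 we have $\eta_{ij}v\le g_{ij}+\delta C$. Theorems 1 and 2 therefore hold for this variant with $\tau-\delta C$ in place of $\tau$ in their hypotheses.

## IV. NONTERMINATION OF SMO ALGORITHM

All examples in this section start from $\alpha=0$. Every step has size $C$, so each variable is either *full* ($z_i=C$) or *empty* ($z_i=0$). In the first two examples, the indices lie on a circle, and an arc of full variables rotates forever.

*Theorem 3:* Let the class sizes satisfy $l_0\ge2$, let $\kappa=2\lfloor l_0/2\rfloor$, and suppose that $\tau<\min\{1,(2\kappa-2)\delta C\}$. There are labels with these class sizes and a matrix $K$ such that:

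- $H$ is positive definite and $\max|K_{ij}-K_{ji}|\le\delta$;
- the maximal violating pair rule and the second order rule both cycle, when ties are resolved in favor of the sample listed first.

*Proof:* We first treat the case $l_+=l_-=\kappa$.

*Construction.* Index the samples by the integers modulo $2\kappa$, and put $y_a=(-1)^a$. Let $\chi(d)=1$ for $0<d<\kappa$, let $\chi(d)=-1$ for $\kappa<d<2\kappa$, and let $\chi(0)=\chi(\kappa)=0$. Then $\chi(-d)=\chi(d+\kappa)=-\chi(d)$.

Put $s=\min\{\delta/2,1/(2\kappa C)\}$, so that $\tau<4(\kappa-1)sC$. Choose $\varepsilon\in(0,s)$ with

$$g^*:=4(\kappa-1)sC-2\varepsilon C>\tau .$$

Define

$$h=2(\kappa-1)s-2\varepsilon,\qquad\beta=\frac1{\kappa C}-s+\frac{2\varepsilon}\kappa,$$

$$H=hI+\beta yy^T,\qquad S_{ab}=-s\chi(a-b).$$

We have $h>0$, $\beta\ge s$ and $g^*=(2h+2\varepsilon)C$. Also, $\eta_{ab}=2h$ within a class and $\eta_{ab}=2h+4\beta$ between the classes. List the samples beginning with

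$$0,\ \kappa+1,\ 2,\ \kappa+3,\ \dots,\ \kappa-2,\ 2\kappa-1 .$$

*Reaching the cycle.* Put $\sigma=2z/C-\mathbf 1$, so that $z-z^0=\frac C2(\sigma+y)$. For $0\le r\le\kappa/2$, define state $r$ by

$$\sigma_a=1,\ \ \sigma_{a+\kappa}=-1\quad(0\le a<2r),\qquad\sigma_a=\sigma_{a+\kappa}=-y_a\quad(2r\le a<\kappa).$$

State $0$ is $z^0$. Columns $b$ and $b+\kappa$ of $S$ are opposite, and $y_b=y_{b+\kappa}$. In state $r$ we have $y^T(z-z^0)=2Cr$, so (1) becomes

$$F_a=\frac{Ch}2\sigma_a-Cs\sum_{b=0}^{2r-1}\chi(a-b)-Y_ry_a,\tag{5}$$

where

$$Y_r=1-\frac{Ch}2-2C\beta r=C(s-\varepsilon)+C\beta(\kappa-2r)>0 .$$

Let $r<\kappa/2$. Each of the three terms in (5) is smallest at the empty index $i=2r$ and largest at the full index $j=\kappa+2r+1$. Only empty positive samples can tie with $i$, and only full negative samples can tie with $j$. By the order of the list, the maximal violating pair rule selects $(i,j)$. Its violation is $g_{ij}=Ch+4Crs+2Y_r$, and substitution gives

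$$g_{ij}-C\eta_{ij}=2C(\beta-s)(\kappa-2r-2)\ge0 .\tag{6}$$

Hence $g_{ij}\ge(2h+4\beta)C>g^*>\tau$. The step has size $C$ and leads to state $r+1$.

The second order rule selects the same pair. All negative candidates have the same $\eta$, so $j$ is preferred among them. A positive candidate $j'$ has $0<g_{ij'}\le Ch+4Crs<2Ch=C\eta_{ij'}$. By (6),

$$g_{ij'}^2/\eta_{ij'}<Cg_{ij'}\le Cg_{ij}\le g_{ij}^2/\eta_{ij}.$$

*The cycle.* In state $\kappa/2$, the full indices are $0,\dots,\kappa-1$. Suppose more generally that they are $m,\dots,m+\kappa-1$. Then $y^T\sigma=0$. With $Y=C(s-\varepsilon)$, the computation behind (5) gives, for $0\le a<\kappa$,

$$F_{m+a}=\frac{Ch}2+Cs(\kappa-1-2a)-Yy_{m+a},$$

$$F_{m+\kappa+a}=-\frac{Ch}2-Cs(\kappa-1-2a)-Yy_{m+a}.$$

Since $0<Y<Cs$, the unique maximal violating pair is $(m+\kappa,m)$. Its labels agree, so its $\eta$ takes the smallest value $2h$, and the second order rule selects it too. Its violation is $g^*>\max\{\tau,2hC\}$. The step has size $C$ and replaces $m$ by $m+1$. The execution is therefore periodic.

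*Other class sizes.* Append the remaining samples to the end of the list, and extend $S$ by zeros. Put $H=hI+\beta ww^T$, where $w_a=y_a$ on the old samples and $w_a=My_a$ on the new ones, with $M>1$. The first selection is unchanged. At every later state above, a new sample has $F_a=y_a(2MC\beta r-1)$ for some $1\le r\le\kappa/2$. For large $M$, the values of the new positive samples, which are empty, exceed all old values. The values of the new negative samples, which are full, lie below all old values. Neither rule selects a new sample. ■

When $l$ is a multiple of four, Theorems 1(a) and 3 place the critical factor between $l-2$ and $l-1$. For the spectral norm we use a second family, in which ties do not matter.

*Lemma 3:* Let $n\ge2$ and $N\ge2n$. Let $s(\cdot)$ be an odd function on the integers modulo $N$, with $s(1)>s(2)>\dots>s(N-1)$. Put $T_m=\sum_{d=1}^ms(d)$ and $h=T_n+T_{n-1}$. Take $N$ positive samples, indexed modulo $N$, and $n$ negative samples. Let $H=hI$, let $S_{ab}=-s(a-b)$ for positive samples $a,b$, and let all other entries of $S$ vanish. If $\tau<2hC\le2$, then both rules cycle, however ties are resolved.

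*Proof:* Every $\eta_{ij}$ with $i\ne j$ equals $2h$, so the two rules coincide. Oddness and monotonicity give $s(d)>0$ for $0<d<n$, and $s(n)\ge0$.

The first step has violation $2\ge2hC$, so it fills a positive sample and empties a negative one. By rotational symmetry, we may call the positive sample $0$.

Suppose that $1\le r\le n$, that the full positive samples are $0,\dots,r-1$, and that $r$ negative samples are empty. The values of $F$ are as follows.

- An empty positive sample $a\in\{r,\dots,N-1\}$ has $F_a=-1-C\sum_{b=0}^{r-1}s(a-b)$. This is strictly increasing in $a$, and $F_r=-1-CT_r$.
- A full positive sample $a$ has $F_a=-1+hC-C(T_a-T_{r-1-a})$. This is strictly decreasing in $a$, and $F_0=-1+hC+CT_{r-1}\le\frac12$.
- An empty negative sample has $F=1-hC\ge0$. A full negative sample has $F=1$.

If $r<n$, the rule pairs sample $r$ with a full negative sample. The violation is at least $2$, so $t=C$ and $r$ increases by one. If $r=n$, the rule selects $(n,0)$, with violation $hC+C(T_{n-1}+T_n)=2hC>\tau$. Again $t=C$, and the new state is the old one rotated by one position. ■

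*Theorem 4:* Let $l\ge8$ and $\tau<\min\{2,\frac2\pi(\ln l-2)\Delta C\}$. There are labels and a matrix $K$, with $H$ positive definite and $\|K-K^T\|_2\le\Delta$, for which both rules cycle, however ties are resolved.

*Proof:* In Lemma 3, take $n=\lfloor l/3\rfloor\ge l/4$, $N=l-n$, $s(0)=0$, and

$$s(d)=\frac\rho N\cot\frac{\pi d}N\qquad(0<d<N),$$

with $\rho=\Delta/2$. The nonzero block of $S$ is circulant, so its eigenvalues are given by the classical identity

$$\sum_{d=1}^{N-1}\cot\frac{\pi d}N\,\sin\frac{2\pi\nu d}N=N-2\nu\qquad(0<\nu<N).$$

They are $0$ and $\mathrm i\rho(1-2\nu/N)$. Since $S$ is normal, $\|K-K^T\|_2\le2\rho=\Delta$. Comparison with an integral gives

$$T_{n-1}\ge\frac\rho\pi\ln\frac{\sin(\pi n/N)}{\sin(\pi/N)}\ge\frac\rho\pi\ln\frac{2n}\pi\ge\frac\rho\pi(\ln l-2).$$

Thus $2hC\ge4CT_{n-1}>\tau$. If $2hC>2$, decrease $\rho$ until $2hC=2$. Lemma 3 now applies. ■

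Finally, the order $\sqrt l$ in Theorem 2 cannot be improved, even by choosing the pairs as favorably as possible.

*Theorem 5:* There are absolute constants $\theta\in(0,\frac12)$ and $c>0$ with the following property. Let $l_-=\lfloor\theta l\rfloor$ and $\tau\le\min\{1,c\,\delta C\sqrt l\}$. Let $H=hI$ with $0<h\le\tau/(2C)$. Let the $S_{ij}$, $i<j$, be independent and uniform on $\{\pm\delta/2\}$. Then, with probability tending to one as $l\to\infty$, no execution of Algorithm 1 stops.

*Proof:* Write $n=l_-$ and $s=\delta/2$. We fix $\theta$ at the end and take $c=\sqrt\theta/4$, so that $\tau\le Cs\sqrt n$ for large $l$.

Every $\tau$-violating pair has $g_{ij}/\eta_{ij}>C$. Hence every iterate has the form $z=C\mathbf 1_J$ with $|J|=n$, and it suffices to show that no such point is $\tau$-optimal. Let $J_0$ be the negative class, and put $x=\mathbf 1_J-\mathbf 1_{J_0}$ and $m=|J\setminus J_0|$. The case $m=0$ is the initial point, where the violation is $2$. For $1\le m\le n$, there are $M_m=\binom{l-n}m\binom nm$ sets $J$.

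*The average of $F$ over $J$.* By (1) and skew-symmetry,

$$\frac1n\sum_{j\in J}F_j\ge-1+2\Big(1-\frac mn\Big)-\frac Cn\mathbf 1_J^TS\mathbf 1_{J_0}.\tag{7}$$

After cancellation within $J\cap J_0$, the quantity $\mathbf 1_J^TS\mathbf 1_{J_0}$ is a sum of $m(2n-m)$ independent terms $\pm s$. By (2) and a union bound, with probability at least $1-1/n$ all $J$ satisfy

$$\frac1n\mathbf 1_J^TS\mathbf 1_{J_0}\le s\sqrt{2m}\,u_m,\qquad u_m=\frac{\sqrt{(2n-m)\ln(n^2M_m)}}{n}.\tag{8}$$

Put $\mu=m/n$. We have $\binom am\le(ea/m)^m$, $(2-\mu)\mu\le1$ and $\mu\ln(e/\mu)\le1$. Hence, for large $l$ and all $m$,

$$u_m^2\le(2-\mu)\Big(\mu\ln\frac ln+2\mu\ln\frac e\mu+\frac{2\ln n}n\Big)\le\ln\frac1\theta+5 .$$

Also, $u_m\to0$ as $l\to\infty$ for each fixed $m$.

*The samples outside $J\cup J_0$.* There are at least $(1-2\theta)l$ of them. Each lies in $I_{up}$ and has

$$F_i=-1+Cs\sqrt{2m}\,X_i,\qquad X_i=\frac{(Sx)_i}{s\sqrt{2m}} .$$

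For fixed $J$, the $X_i$ are independent normalized sums of $2m$ random signs. If $z$ is $\tau$-optimal, each such $F_i$ is at least the average in (7) minus $\tau$. Under (8), the bounds $\tau\le1$ and $\tau\le Cs\sqrt n$ then imply, for all $i\notin J\cup J_0$,

$$X_i\ge-u_m\quad\text{if }m\le n/2,\qquad X_i\ge-u_m-1\quad\text{if }m>n/2.\tag{9}$$

Let $p$ be half the probability that a standard normal variable is less than $-1-\sqrt{\ln(1/\theta)+5}$. By the central limit theorem, there is an $m_0=m_0(\theta)$ such that each $X_i$ violates (9) with probability at least $p$ when $m>m_0$. For $1\le m\le m_0$ and large $l$, every negative value of $X_i$ violates (9), and $\Pr(X_i<0)\ge\frac14\ge p$.

The probability that (9) holds for some $J$ is therefore at most

$$\binom ln(1-p)^{(1-2\theta)l}\le\exp\Big(l\Big[\theta\ln\frac e\theta-(1-2\theta)p\Big]\Big).$$

As $\theta\to0$, we have $p=\theta^{1/2+o(1)}$. We can thus fix $\theta$ so that the bracket is negative, which completes the proof. ■

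*Remark 3:* For $C>1$, the symmetric parts in Theorems 4 and 5, and in Theorem 3 with $l_+=l_-=\kappa$, can be replaced by Gaussian kernel matrices. In each case $H=hI+\beta yy^T$, with $\beta\ge0$ and $h+2\beta\le1/C<1$. Adding $1-h-\beta$ to all entries changes neither $F$ nor $\eta$. The result is the matrix $\exp(-\|x_i-x_j\|^2)$ for the patterns $x_i=(ae_i,by_i)\in\mathbb R^{l+1}$, where

$$e^{-2a^2}=1-h,\qquad e^{-2a^2-4b^2}=1-h-2\beta .$$

For example, take $\tau=10^{-3}$, $l=1000$ and $C=20$. By Theorem 3, perturbing the entries of a suitable Gaussian kernel matrix by at most $2^{-25}$ makes Algorithm 1 cycle in exact arithmetic. This is the size of a single-precision rounding error for numbers in $[\frac12,1)$.

## V. CONCLUSION

We have determined how far the termination theorem for SMO algorithm extends to nonsymmetric kernel matrices. For $\tau<1$, the critical tolerance is $(2l_0+O(1))\,\delta C$ under an entrywise bound, and $\frac2\pi(\ln l+O(1))\,\Delta C$ under a spectral bound. Under independent zero-mean errors it is of order $\delta C\sqrt l$. In particular, no fixed level of asymmetry is safe for all sample sizes, whereas replacing $K$ by its symmetric part always restores termination. The exact additive constants, and the leading constant in the random case, remain open.
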